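# Margin- and Variance-Adaptive Sample Complexity for Online Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned in a constrained Markov decision process (CMDP) must respect its cost budget before it can be deployed. For online episodic CMDPs with one constraint, Liu, Li and Yang obtain an $\varepsilon$-optimal policy from $\tilde O(SAH^3/\varepsilon^2)$ episodes if a violation of $\varepsilon$ is tolerated. If none is tolerated they use $\tilde O(SAH^5/(\varepsilon^2\zeta^2))$ episodes, where $\zeta$ is the known Slater constant. We strengthen both results to
$$\tilde O\Big(SAH\Big[\frac{\sigma_r^2}{\varepsilon^2}+\frac H\varepsilon+\frac{\sigma_c^2}{\Delta^2}+\frac H\Delta\Big]\Big).$$
Here $\Delta$ is the constraint margin available to near-optimal policies, and $\sigma_r^2,\sigma_c^2$ are the largest variances of total reward and total cost among acceptable outputs. The algorithm knows none of these quantities, stops by itself and returns a Markov policy. The bound holds for any number of constraints. With budget $b$ and no violation, it is at most $\tilde O(SAH^4b/(\varepsilon^2\zeta^2))$, which saves a factor $H/b$. We prove a matching lower bound for every $0<\zeta\le b\le H/2$.

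## 1 Introduction

Safety requirements in reinforcement learning are often written as budgets on expected cumulative costs, which leads to the CMDP model [1]. The budgets of interest tend to be small. A controller may act for thousands of steps and be allowed less than one incident on average. An acceptable policy then has a cost that is small and varies little, and a learner should be able to profit from this.

For unconstrained tabular MDPs, the minimax number of episodes is $\tilde\Theta(SAH^3/\varepsilon^2)$ [2, 3]. For CMDPs, Vaswani, Yang and Szepesvári [4] distinguished **relaxed feasibility** from **strict feasibility** and settled both with a generative model. Liu, Li and Yang [5] obtained the online rates quoted in the abstract. Their strict-feasibility bound combines two worst cases: total cost has variance $H^2$, and near-optimal policies have slack only $\varepsilon\zeta/H$. The first cannot occur for a feasible policy unless the budget is of order $H$. The second occurs only when the optimal value is very sensitive to the budget. We therefore ask:

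*Can an online learner pay only for the **margin** and the **variance** of the policies it is looking for, without knowing either?*

We show that it can. Our contributions are as follows.

- We give one algorithm for every violation tolerance $\tau\ge0$, with the bound in the abstract (Theorem 3). It covers all $\varepsilon\in(0,H]$ and has no additional burn-in term.
- In the worst case it uses $\tilde O(SAH^3/\varepsilon^2)$ episodes for relaxed feasibility and $\tilde O(SAH^4b/(\varepsilon^2\zeta^2))$ for strict feasibility (Theorem 4). This implies both sample complexity bounds of [5]. When a zero-cost policy exists, the dependence on the Slater constant drops from $\zeta^{-2}$ to $\zeta^{-1}$.
- We prove a lower bound for each budget, Slater constant, tolerance and variance level in a wide range (Theorem 5). The minimax rate for strict feasibility is therefore $\tilde\Theta(SAH^4b/(\varepsilon^2\zeta^2))$, and the rate in [5] is tight only when $b$ is of order $H$, up to logarithms.

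**Notation.** For a distribution $P$ and a function $f$ on states, $Pf=\sum_sP(s)f(s)$. We set $D=SAH$ and
$$\psi(u)=u-u^2,\qquad \chi(u)=u-4u^2.$$
The symbol $\tilde O$ hides factors polylogarithmic in $S,A,H,1/\delta,H/\varepsilon$ and $H/\Delta$. It hides no dependence on the number of constraints.

## 2 Related Work

**Constrained MDPs.** The closest work is [5], whose model we use. Tightening the budget and mixing with a strictly feasible policy are standard devices, used in [4, 5]. The constant $\zeta$ can be estimated in a preliminary phase [6], but doing so leaves the worst-case rate unchanged. Lu [7] reduces the dimension factor in the strict rate for factored CMDPs with a generative model, keeping the factor $(1-\gamma)^{-5}\varepsilon^{-2}\zeta^{-2}$. Zuo et al. [8] study instance-dependent regret under step-wise constraints, which is a different problem. For convex constraints on $m$ Euclidean-normalized signals, the bounds of [9, 10] carry a factor $\min\{m,S\}$. Those papers play a game against linear tests, and [10] reduces optimization to feasibility by bisection. We use both ideas.

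**Episodic unconstrained MDPs.** Variance-dependent guarantees appear in [11, 3]. Online optimization over state–action–state flows goes back to [12]. Li and Tsuchiya [13] incorporate transition error into a follow-the-regularized-leader loss for adversarial MDPs. Our loss also measures transition error, and our regularizer is a relative of the log-barrier [14]. The design was suggested by the Bayesian rule of playing the posterior mean of the optimal occupancy measure [15]. Our lower bound uses the waiting-state tree of [2].

## 3 Problem Setup

There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. Let $\mathcal X_1=\{1\}\times\{s_1\}\times\mathcal A$, let $\mathcal X_h=\{h\}\times\mathcal S\times\mathcal A$ for $2\le h\le H$, and let $\mathcal X=\bigcup_h\mathcal X_h$. Thus $|\mathcal X|\le D$. Each $x\in\mathcal X$ has an unknown next-state distribution $P_x$.

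An episode produces a path $\omega=(x_1,\dots,x_H)$ with visit vector $\phi(\omega)\in\{0,1\}^{\mathcal X}$. For $g:\mathcal X\to\mathbb R$ and a policy $\pi$, write
$$g(\omega)=\langle\phi(\omega),g\rangle,\qquad d^\pi=\mathbb E^\pi\phi(\omega),\qquad V_g^\pi=\langle d^\pi,g\rangle,$$
and let $\mathrm{Var}^\pi(g)$ be the variance of $g(\omega)$. Policies may be randomized and history-dependent. A mixture draws its component at the start of the episode. The occupancy measures $d^\pi$ form a compact convex set, and the Markov policy $\pi'_h(a|s)\propto d^\pi(h,s,a)$ has $d^{\pi'}=d^\pi$ [1].

As in [5], the reward $r\in[0,1]^{\mathcal X}$ and the costs are known. We allow any nonempty family of costs $c_i\in[0,1]^{\mathcal X}$ with budgets $b_i\in[0,H]$. We assume feasibility and define
$$V^*=\max\{V_r^\pi:V^\pi_{c_i}\le b_i\ \forall i\},\qquad b=\sup_ib_i,\qquad \zeta=\max_\pi\inf_i(b_i-V_{c_i}^\pi).$$
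Fix $\varepsilon\in(0,H]$ and $\tau\in[0,H]$. A policy is a **solution** if
$$V_r^\pi\ge V^*-\varepsilon\qquad\text{and}\qquad V_{c_i}^\pi\le b_i+\tau\quad\forall i.$$

**Relaxed feasibility** is the case $\tau=\varepsilon$.

**Strict feasibility** is the case $\tau=0$.

The **margin** is $\Delta=\max\{\tau,\Delta_\varepsilon\}$, where
$$\Delta_\varepsilon=\max\Big\{\inf_i(b_i-V_{c_i}^\pi):V_r^\pi\ge V^*-\varepsilon/2\Big\}.$$
Let $\pi^\circ$ attain this maximum. Mixing an optimal policy with a policy attaining $\zeta$, with weight $\varepsilon/(2H)$ on the latter, gives
$$\varepsilon\zeta/(2H)\le\Delta_\varepsilon\le\zeta\le b.\tag{1}$$
We assume $\Delta>0$, which means that $\tau>0$ or $\zeta>0$. With suprema taken over solutions $\pi$ only, define
$$\sigma_r^2=\sup_\pi\mathrm{Var}^\pi(r),\qquad \sigma_c^2=\sup_{\pi,i}\mathrm{Var}^\pi(c_i),\qquad N=\frac{\sigma_r^2}{\varepsilon^2}+\frac H\varepsilon+\frac{\sigma_c^2}{\Delta^2}+\frac H\Delta .$$

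We count episodes and assume that optimization steps are solved exactly. The feasibility guarantee concerns the returned policy, not the policies used to explore.

## 4 Methodology

The analysis in [5] fixes the tightening in advance and bounds the variance per episode by $H^2$. It also takes a union bound over a grid of Lagrange multipliers, which would grow exponentially with the number of constraints. Applying a variance-aware method such as [3] to the Lagrangian does not directly give our result, because its variance parameters are maxima over all policies.

We instead keep a model that satisfies the desired inequalities at all times. A second player searches for a linear test that separates this model from the observed episodes, and the model is corrected against that test. The final error is controlled by the variance of the returned policy. A mixing argument then bounds this variance by that of the solutions.

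**Systems and flows.** A *system* $\Sigma$ is a set of pairs $(c,\beta)$ with $c\in[0,1]^{\mathcal X}$ and $\beta\in\mathbb R$. A policy *satisfies* $\Sigma$ if $V_c^\pi\le\beta$ for every pair, and $\Sigma$ is *satisfiable* if some policy does. Pairs with $\beta\ge H$ always hold and are discarded. We use
$$\Sigma(v,t)=\{(1-r,H-v)\}\cup\{(c_i,b_i+t)\}_i,$$
which asks for reward at least $v$ and costs at most $b_i+t$.

A *flow* is a vector $\mu\in[0,\infty)^{\mathcal X\times\mathcal S}$ whose marginal $q_\mu(x)=\sum_s\mu(x,s)$ satisfies
$$\sum_{x\in\mathcal X_1}q_\mu(x)=1,\qquad \sum_aq_\mu(h+1,s,a)=\sum_{x\in\mathcal X_h}\mu(x,s)\quad(h<H).$$
A positive flow defines a *model*: the Markov chain with policy proportional to $q_\mu$ and transitions $\mu(x,\cdot)/q_\mu(x)$. By induction on $h$, this chain visits $x$ with probability $q_\mu(x)$.

Let $\mu^{\rm unif}(x,s)=1/(S|\mathcal X_h|)$ for $x\in\mathcal X_h$. For a run of $K$ episodes, put $\theta=K^{-2}$ and
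$$\mathcal E=\{(1-\theta)\mu+\theta\mu^{\rm unif}:\ \mu\text{ is a flow},\ \langle q_\mu,c\rangle\le\beta\ \ \forall(c,\beta)\in\Sigma\}.$$
This set is compact and convex, and does not depend on $P$. With $L=\max\{2,\ln S\}$ and $p=1-1/L$, the regularizer is
$$R(\mu)=-3L\sum_x\ln\sum_s\mu(x,s)^p.$$
Tests are drawn from $\mathcal B=\{g\in\mathbb R^{\mathcal X}:\|g\|_\infty\le1/(4H)\}$.

**The loss.** In episode $k$ we hold a test $g_k\in\mathcal B$ and a flow $\mu_k\in\mathcal E$, with marginal $q_k$, policy $\pi^k$ and transitions $P^k$. Call $x$ *light* if $q_k(x)<1/K$. Define
$$F_k(\omega)=\begin{cases}1/2&\text{if $\omega$ contains a light triple},\\ \langle\phi(\omega)-q_k,g_k\rangle&\text{otherwise.}\end{cases}$$
Then $|F_k|\le1/2$. Along the observed path, compute the following conditional expectations **in the model**, suppressing the index $k$:
$$M_h=\mathbb E^{\mu_k}[F_k\mid x_1,\dots,x_h],\qquad \xi_h(s)=\mathbb E^{\mu_k}[F_k\mid x_1,\dots,x_h,\ s_{h+1}=s]-M_h.$$
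For $h<H$, with $s_{h+1}$ now the observed next state, set
$$f_h=(1-2M_h)\xi_h-\tfrac12\xi_h^2,\qquad z_h(s)=\frac{f_h(s_{h+1})-f_h(s)}{50},\qquad \ell_k(x_h,s)=\frac{z_h(s)}{q_k(x_h)}.\tag{2}$$
All other entries of $\ell_k$ are zero. Every flow generated by the true transitions has expected loss zero, however inaccurate $q_k$ is.

> **Algorithm 1: one run on $(\Sigma,K)$.**
>
> For $k=1,\dots,K$:
> 1. Set $\mu_k=\arg\min_{\mu\in\mathcal E}\{R(\mu)+\sum_{j<k}\langle\mu,\ell_j\rangle\}$.
> 2. Set $g_k=\arg\min_{g\in\mathcal B}\{\|g\|_2^2-\sum_{j<k}\psi(\langle y_j,g\rangle)\}$.
> 3. Play $\pi^k$ and observe $\omega_k$. Set $y_k=\phi(\omega_k)-q_k$ and form $\ell_k$ by (2).
>
> Return the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$ and the score $Z=\max_{g\in\mathcal B}\sum_k\psi(\langle y_k,g\rangle)$.

**Subroutines.** Given $K$ and a confidence level $\delta'$, put
$$\Lambda=\ln(3SAK^2),\quad \Gamma=160LD\Lambda,\quad J=\lceil\log_2(2/\delta')\rceil,\quad \iota(\delta')=D\ln(K+1)+\ln(2/\delta')+4.$$
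Each subroutine uses fresh episodes.

- **Solve**$(\Sigma)$ makes up to $J$ runs of Algorithm 1 and returns the first policy whose score is at most $2\Gamma$. It returns $\bot$ if there is none, or if $\mathcal E$ is empty.
- **Clone**$(\pi)$ plays $\pi$ for $K$ episodes, with visit counts $n_x$. It returns the Markov policy $\hat\pi_h(a|s)\propto n_{(h,s,a)}+1$.
- **Certify**$(\pi,\Sigma)$ plays $\pi$ for $K$ episodes. It accepts if every $(c,\beta)\in\Sigma$ admits an $\alpha\in(0,1/(8H)]$ with $\sum_k\psi(\alpha(\beta-c(\omega_k)))>\iota(\delta')$.

> **Algorithm 2: input $\varepsilon,\tau,\delta$.** Let $n=\lceil\log_2(16H/\varepsilon)\rceil$.
>
> For stages $j=1,2,\dots$, set $K=2^j$, $\delta'=\delta2^{-j}/((j+2)(n+3))$ and $\bar v=H$. For $t=0,H,H/2,\dots,H/2^j$, in this order:
> 1. Set $\pi=\text{Solve}(\Sigma(0,-t))$. If $\pi=\bot$, skip this $t$.
> 2. Set $(v_-,v_+)=(0,H)$. Repeat $n$ times: call $\text{Solve}(\Sigma(v,-t))$ at the midpoint $v$. If it returns $\bot$, set $v_+=v$. Otherwise store its output as $\pi$ and set $v_-=v$.
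> 3. If $t=0$, set $\bar v=v_+$.
> 4. Set $\hat\pi=\text{Clone}(\pi)$. If $\text{Certify}(\hat\pi,\Sigma(\bar v-\varepsilon,\tau))$ accepts, stop and return $\hat\pi$.

## 5 Main Results and Analysis

We first analyze a single system and then derive the sample complexity bounds. The supporting lemmas are proved in the appendices. We write $\mathbb E_k$ for expectation under the true transitions, conditional on the episodes before $k$.

### 5.1 Score and constraint violation results

**Theorem 1 (Score of Algorithm 1).** *If $\Sigma$ is satisfiable, then $\mathcal E$ is nonempty and $\mathbb EZ\le\Gamma$.*

*Proof.* If $\pi$ satisfies $\Sigma$, then $d^\pi(x)P_x(s)$ is a flow meeting the inequalities, so $\mathcal E$ is nonempty. Lemma 4 gives
$$Z\le\sum_k\psi(\langle y_k,g_k\rangle)+D+D\ln(1+K).$$
By Lemmas 2 and 3, the expectation of the sum is at most $150LD\Lambda+5H+D$. Since $H\le D$, $L\ge2$ and $\Lambda\ge\max\{1,\ln(1+K)\}$, the total is at most $\Gamma$. ∎

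For a sufficiently large absolute constant $C_0$, which appears only in the analysis, define
$$\gamma=\frac{C_0D\ln^2(8DK/\delta')}K,\qquad \mathrm{err}^\pi(c)=\sqrt{\gamma\,\mathrm{Var}^\pi(c)}+\gamma H.$$
A policy *nearly satisfies* $\Sigma$ if $V_c^\pi\le\beta+\mathrm{err}^\pi(c)$ for every $(c,\beta)\in\Sigma$. Note that $\mathrm{err}^\pi(1-r)=\mathrm{err}^\pi(r)$.

**Theorem 2 (Constraint violation of Solve).** *For any system $\Sigma$, with probability at least $1-\delta'$:*

1. *if $\Sigma$ is satisfiable, Solve returns a policy;*
2. *any policy returned by Solve nearly satisfies $\Sigma$.*

*Proof.* Since $0\in\mathcal B$, we have $Z\ge0$. For satisfiable $\Sigma$, Theorem 1 and Markov's inequality show that each run is rejected with probability at most $1/2$. So the first claim fails with probability at most $\delta'/2$.

For the second claim we may assume $\mathcal E\ne\emptyset$, so every $\beta$ lies in $[0,H)$. Apply Lemma 6 to each run at level $\delta'/(2J)$. On the resulting event, an accepted run satisfies
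$$\frac1K\sum_k\mathbb E_k\chi(\langle y_k,g\rangle)\le\gamma_0:=\frac{2\Gamma+\iota(\delta'/(2J))}K\qquad\forall g\in\mathcal B.$$
Take $(c,\beta)\in\Sigma$ and $g=\alpha c$ with $0<\alpha\le1/(8H)$. The definition of $\mathcal E$ gives $\langle q_k,c\rangle\le\beta':=(1-\theta)\beta+\theta H$. Hence
$$\alpha(c(\omega_k)-\beta')\le\langle y_k,g\rangle\le1/8.$$
The function $\chi$ increases on $(-\infty,1/8]$, so
$$\mathbb E^{\bar\pi}\chi\big(\alpha(c(\omega)-\beta')\big)\le\gamma_0$$
for every such $\alpha$. Lemma 7 now yields
$$V_c^{\bar\pi}\le\beta+H/K^2+8\sqrt{\gamma_0\mathrm{Var}^{\bar\pi}(c)}+32H\gamma_0\le\beta+\mathrm{err}^{\bar\pi}(c).\qquad∎$$

### 5.2 Sample complexity bounds

**Theorem 3 (Sample complexity of Algorithm 2).** *Let $\varepsilon\in(0,H]$, $\tau\in[0,H]$ and $\delta\in(0,1)$, and suppose $\Delta>0$. With probability at least $1-\delta$, Algorithm 2 returns a Markov solution after*
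$$\tilde O\Big(SAH\Big[\frac{\sigma_r^2}{\varepsilon^2}+\frac H\varepsilon+\frac{\sigma_c^2}{\Delta^2}+\frac H\Delta\Big]\Big)$$
*episodes.*

*Proof.* Stage $j$ makes at most $(j+2)(n+3)$ subroutine calls. Apply Theorem 2, Lemma 8 or Lemma 9 to each call, conditionally on the past. All their conclusions hold together with probability at least $1-\delta$. We work on this event.

*Correctness.* Solve returns $\bot$ only on unsatisfiable systems. Thus, at the end of a bisection, $v_+$ is at least the reward of every policy with costs at most $b_i-t$, and $v_-\ge v_+-\varepsilon/16$. In particular $\bar v\ge V^*$. By Lemma 8, an accepted policy satisfies $\Sigma(\bar v-\varepsilon,\tau)$ and is therefore a solution.

*A condition for acceptance.* Consider a stage with $\gamma N\le2^{-12}$. Suppose the bisection for some $t$ ends with
$$v_-\ge V^*-9\varepsilon/16.\tag{3}$$
The stored policy $\pi$ nearly satisfies $\Sigma(v_-,-t)$. By Lemma 5,
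$$\pi\ \text{ satisfies }\ \Sigma(v_--\varepsilon/16,\ -t+\Delta/16).\tag{4}$$
By Lemma 9, $\hat\pi$ nearly satisfies the system in (4). A second use of Lemma 5 shows that $\hat\pi$ satisfies $\Sigma(v_--\varepsilon/8,-t+\Delta/8)$, with $\mathrm{err}^{\hat\pi}(r)\le\varepsilon/16$ and $\mathrm{err}^{\hat\pi}(c_i)\le\Delta/16$. By Lemma 8, Certify accepts provided that
$$v_--3\varepsilon/16\ge\bar v-\varepsilon\qquad\text{and}\qquad -t+3\Delta/16\le\tau.\tag{5}$$

*Case $\Delta=\tau$.* Take $t=0$, which is not skipped because the CMDP is feasible. Then $v_-\ge\bar v-\varepsilon/16\ge V^*-\varepsilon/16$, so (3) and (5) hold.

*Case $\Delta=\Delta_\varepsilon$.* We first bound $\bar v$. Condition (3) again holds at $t=0$. By (4), the policy $\pi'$ stored there satisfies $\Sigma(\bar v-\varepsilon/8,\Delta/16)$. The mixture $\frac{16}{17}\pi'+\frac1{17}\pi^\circ$ is then feasible. Therefore
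$$17V^*\ge16(\bar v-\varepsilon/8)+V^*-\varepsilon/2,$$
that is, $\bar v\le V^*+5\varepsilon/32$.

Since $H/K\le\gamma H\le\Delta\le H$, the list of shifts contains some $t\in(\Delta/2,\Delta]$. The costs of $\pi^\circ$ are at most $b_i-t$. So this $t$ is not skipped, and its bisection ends with $v_+\ge V^*-\varepsilon/2$. This gives (3). Moreover,
$$v_--3\varepsilon/16\ge V^*-3\varepsilon/4\ge\bar v-\varepsilon,\qquad -t+3\Delta/16<0,$$
which gives (5).

*Counting episodes.* The algorithm stops no later than the first stage with $\gamma N\le2^{-12}$. At that stage $2^j=\tilde O(DN)$. Stage $j$ uses at most $(j+2)(n+3)J2^j$ episodes, so the total is $\tilde O(DN)$. ∎

**Theorem 4 (Relaxed and strict feasibility).** *The bound in Theorem 3 is at most*
$$\tilde O\Big(\frac{SAH^3}{\varepsilon^2}+\frac{SAH^2(b+\tau)}{(\tau+\varepsilon\zeta/H)^2}\Big).\tag{6}$$
*In particular, it is $\tilde O(SAH^3/\varepsilon^2)$ for relaxed feasibility and $\tilde O(SAH^4b/(\varepsilon^2\zeta^2))$ for strict feasibility.*

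*Proof.* We have $\sigma_r^2\le H^2$ and $H/\varepsilon\le H^2/\varepsilon^2$. Every solution has $\mathrm{Var}^\pi(c_i)\le HV^\pi_{c_i}\le H(b+\tau)$. By (1),
$$\tfrac13(\tau+\varepsilon\zeta/H)\le\Delta\le b+\tau.$$
The upper bound on $\Delta$ gives $H/\Delta\le H(b+\tau)/\Delta^2$, and the lower bound then gives (6). For $\tau=\varepsilon$, use $b+\tau\le2H$. For $\tau=0$, the second term dominates because $\zeta^2\le Hb$. ∎

Three cases of strict feasibility show the size of the gain over $SAH^5/(\varepsilon^2\zeta^2)$.

- With one constraint and a zero-cost policy, $\zeta=b$. The bound is $\tilde O(SAH^4/(\varepsilon^2\zeta))$.
- Suppose total costs never exceed one, as when the cost records a failure, and $b,\varepsilon\le1$. Then $\sigma_c^2\le b$, and the bound is $\tilde O(SAH^3b/(\varepsilon^2\zeta^2))$.
- Suppose that lowering the budgets by any $t\le t_0$ keeps the problem feasible and loses at most $\lambda t$ reward. Then $\Delta\ge\min\{t_0,\varepsilon/(2\lambda)\}$, and the bound is $\tilde O(SAH^3[(1+\lambda)^2/\varepsilon^2+t_0^{-2}])$.

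### 5.3 A matching lower bound

**Theorem 5 (Lower bound).** *Let $S\ge6$, $A\ge2$, $H\ge16\log_2S$ and $\delta\le1/4$. Let $0\le\zeta\le b\le H/2$, $0<\varepsilon\le H/32$ and $0\le\tau\le H/32$. Put $\Delta_0=\tau+\varepsilon\zeta/H$, and suppose $0<\Delta_0\le\nu\le b$.*

*There is a family of single-constraint CMDPs, each with budget $b$, Slater constant $\zeta$, margin $\Delta\ge\Delta_0/3$ and variance $\sigma_c^2\le15H\nu$, with the following property. Any algorithm that returns a solution with probability at least $1-\delta$ on every member uses, on some member, at least*
$$2^{-16}\,SAH\cdot\frac{H\nu}{\Delta_0^2}\,\ln\frac1{2.4\delta}$$
*episodes in expectation.*

*Proof.* *Transitions.* Let $T=\lceil3H/4\rceil$ and $W=\lfloor H/8\rfloor$. Let $2^m$ be the largest power of two not exceeding $(S-4)/2$. The states are $s_1$, a waiting state, a complete binary tree with $2^m$ leaves, and three absorbing states called *neutral*, *low* and *high*. Any remaining states are unreachable.

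At $s_1$, one action leads to neutral and the others lead to the waiting state. There the agent chooses one of the steps $2,\dots,W+1$ at which to move to the root, and the move is forced at the last of them. It then descends deterministically to a leaf of its choice. Each action at a leaf leads randomly to high or low.

Call a reachable triple (step, leaf, action) an *arm*. There are $W2^mA\ge(H/16)(S/12)A=SAH/192$ arms, and an episode uses at most one. Since $m+2\le W$, absorption occurs by step $W+m+3\le H-T+1$.

*Payoffs.* Rewards and costs are paid evenly over the last $T$ steps, with these totals.

| State | Reward | Cost |
|---|---|---|
| neutral | $0$ | $b-\zeta$ |
| low | $T$ | $b-\nu$ |
| high | $T$ | $T$ |

Put $U=T-b+\nu$, $p_1=\nu/U$ and $p_0=(\nu+4\Delta_0)/U$. The assumptions give $U\ge H/4$, $p_1\le2/3$ and $p_0\le1$.

In the base instance, every arm leads to high with probability $p_0$ and so has expected cost $b+4\Delta_0$. For each arm there is an alternative instance, in which that arm alone has probability $p_1$ and expected cost $b$. All instances have Slater constant $\zeta$, and (1) gives $\Delta\ge\Delta_0/3$.

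*Variance.* Let $w$ be the probability that a policy uses an arm. It is the same in all instances, and the policy earns $wT$. Mixing neutral with any arm shows that $V^*\ge T\zeta/(\zeta+4\Delta_0)$. Hence every solution has
$$(1-w)\zeta\le4\Delta_0+\varepsilon\zeta/T\le6\Delta_0.$$
Its total cost $C$ therefore satisfies
$$\mathrm{Var}(C)\le H\,\mathbb E|C-b|=H\big(\mathbb E(C-b)+2\mathbb E(b-C)_+\big)\le H(\tau+2\nu+12\Delta_0)\le15H\nu.$$

*Change of measure.* In each alternative $V^*=T$, so every solution has $w\ge1-\varepsilon/T$. In the base instance, every solution has $4w\Delta_0\le\tau+(1-w)\zeta$. If $w\ge1-\varepsilon/T$, the left side is at least $2\Delta_0$ and the right side is at most $4\Delta_0/3$, which is impossible.

So the event that the output has $w\ge1-\varepsilon/T$ has probability at most $\delta$ in the base instance and at least $1-\delta$ in every alternative. Also,
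$$\mathrm{kl}(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{48\Delta_0^2}{U\nu}\le\frac{192\Delta_0^2}{H\nu}.$$
We may assume that the expected number of episodes in the base instance is finite. By Lemma 10, each arm is then used there at least $\frac{H\nu}{192\Delta_0^2}\ln\frac1{2.4\delta}$ times in expectation. Sum over the arms and use $192^2\le2^{16}$. ∎

Taking $\tau=0$ and $\nu=b$ shows that, in this parameter range, the minimax sample complexity of strict feasibility is
$$\tilde\Theta\Big(\frac{SAH^4\,b}{\varepsilon^2\zeta^2}\Big).$$
This is consistent with the lower bound of [4], which is a worst case over budgets. The same choice of $\nu$ matches the second term of (6) for every $\tau\le\min\{b/2,H/32\}$. The first term of (6) is the cost of unconstrained learning [2]. Varying $\nu$ shows that the term $SAH\sigma_c^2/\Delta^2$ is necessary at every variance level from order $H\Delta_0$ to order $Hb$. These statements concern classes of instances. We do not claim that Theorem 3 is optimal on each individual CMDP.

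## A Regret Analysis

**Lemma 1 (Stability of one row).** *Let $B$ be the Bregman divergence of $m\mapsto-3L\ln\sum_sm_s^p$ on $(0,\infty)^{\mathcal S}$. Then $B\ge0$, so this function is convex. Moreover, if $q=\sum_sm_s$, $Q=m/q$ and $\|z\|_\infty\le1/2$, then for every positive $m'$,*
$$\langle m-m',z\rangle/q-B(m',m)\le2Qz^2.$$

*Proof.* Put $a_s=m'_s/m_s$ and $w_s=m_s^p/\sum_{s'}m_{s'}^p$. Using $-\ln u\ge1-u$,
$$\frac{B(m',m)}{3L}=-\ln\sum_sw_sa_s^p+p\sum_sw_s(a_s-1)\ge\sum_sw_s(1-p+pa_s-a_s^p).$$
Since $p\ge1/2$, the weighted AM–GM inequality gives $a^p\le(2p-1)a+2(1-p)\sqrt a$. Hence
$$1-p+pa-a^p\ge(1-p)(\sqrt a-1)^2,$$
which is the refined Young inequality of [16]. Also $Q_s^p\ge Q_s$ and $\sum_sQ_s^p\le S^{1/L}\le3$, so $w_s\ge Q_s/3$. Therefore
$$B(m',m)\ge\sum_sQ_s(\sqrt{a_s}-1)^2.$$
The quantity to be bounded is thus at most
$$\sum_sQ_s\big[z_s(1-a_s)-(\sqrt{a_s}-1)^2\big].$$
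The bracket is largest at $\sqrt{a_s}=1/(1+z_s)$, where it equals $z_s^2/(1+z_s)\le2z_s^2$. ∎

For episode $k$, define
$$I_k=\sum_{h<H}\big[\psi(M_h+\xi_h(s_{h+1}))-\psi(M_h)\big].$$

**Lemma 2 (Regret of the model).** *If $\Sigma$ is satisfiable, then $\mathbb E\sum_kI_k\le150LD\Lambda+5H$.*

*Proof.* Let $\Phi_k$ be the objective minimized by $\mu_k$, for $k\le K+1$. Let $B_R$ be the Bregman divergence of $R$, which is the sum of $B$ over the rows. First-order optimality gives
$$\Phi_{k+1}(\mu_{k+1})\ge\Phi_k(\mu_k)+B_R(\mu_{k+1},\mu_k)+\langle\mu_{k+1},\ell_k\rangle.$$
Summing over $k$, we find for every $\mu\in\mathcal E$ that
$$\sum_k\big[\langle\mu_{k+1},\ell_k\rangle+B_R(\mu_{k+1},\mu_k)\big]\le R(\mu)-R(\mu_1)+\sum_k\langle\mu,\ell_k\rangle.\tag{7}$$

*The left side.* Since $|M_h|\le1/2$ and $|\xi_h|\le1$, we have $|f_h|\le\frac52|\xi_h|$ and $|z_h|\le1/10$. The rows $x_h$ are distinct. By Lemma 1, the $k$th term on the left is at least
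$$\sum_{h<H}\big(P^k_{x_h}z_h-2P^k_{x_h}z_h^2\big).$$
Put $\kappa_h=\xi_h(s_{h+1})^2+P^k_{x_h}\xi_h^2$. The tower property in the model gives $P^k_{x_h}\xi_h=0$. Also $\psi(M+\xi)-\psi(M)=(1-2M)\xi-\xi^2$. Hence
$$P^k_{x_h}z_h=\frac{\psi(M_h+\xi_h(s_{h+1}))-\psi(M_h)}{50}+\frac{\kappa_h}{100},$$
while
$$2P^k_{x_h}z_h^2\le\frac4{2500}\big(f_h(s_{h+1})^2+P^k_{x_h}f_h^2\big)\le\frac{\kappa_h}{100}.$$
So the left side of (7) is at least $\sum_kI_k/50$.

*The right side.* Fix a policy $\pi$ satisfying $\Sigma$. Let $\mu^\pi(x,s)=d^\pi(x)P_x(s)$, and take $\mu=(1-\theta)\mu^\pi+\theta\mu^{\rm unif}$. On $\mathcal E$, each row satisfies
$$\frac1{SAK^2}\le\sum_s\mu(x,s)^p\le3,$$
so $R(\mu)-R(\mu_1)\le3LD\Lambda$. Next,
$$\langle\mu^\pi,\ell_k\rangle=\sum_{h<H}\frac{d^\pi(x_h)}{50\,q_k(x_h)}\big(f_h(s_{h+1})-P_{x_h}f_h\big).$$
The coefficient and the function $f_h$ are bounded, and both are determined before $s_{h+1}\sim P_{x_h}$ is drawn. This sum therefore has mean zero.

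Finally, if $x_h$ is light, then $F_k=1/2$ on every continuation, so $z_h=0$. Thus $\|\ell_k\|_\infty\le K/10$. Since $\|\mu^{\rm unif}\|_1=H$, we get $\theta\sum_k\langle\mu^{\rm unif},\ell_k\rangle\le H/10$. Take expectations in (7) and multiply by 50. ∎

**Lemma 3 (Telescoping).** *For every $k$, $\mathbb E_k\psi(\langle y_k,g_k\rangle)\le\mathbb E_kI_k+D/K$.*

*Proof.* The model and the real episode both draw actions from $\pi^k$. Given the real history through $s_{h+1}$, the conditional mean of $M_{h+1}$ is therefore $M_h+\xi_h(s_{h+1})$. By concavity,
$$\mathbb E_k\psi(M_{h+1})\le\mathbb E_k\psi(M_h+\xi_h(s_{h+1})).$$
Summing over $h<H$ gives $\mathbb E_k\psi(M_H)\le\mathbb E_kI_k+\mathbb E_k\psi(M_1)$.

We have $M_H=F_k(\omega_k)\ge\langle y_k,g_k\rangle$, and $\psi$ increases on $[-1/2,1/2]$. Hence $\psi(M_H)\ge\psi(\langle y_k,g_k\rangle)$.

Also $\mathbb E_k\psi(M_1)\le\mathbb E_kM_1=\mathbb E^{\mu_k}F_k$. In the model, $\langle\phi(\omega)-q_k,g_k\rangle$ has mean zero. The function $F_k$ exceeds it by at most one, and only on paths containing a light triple. These paths have model probability at most $D/K$. So $\mathbb E^{\mu_k}F_k\le D/K$. ∎

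## B Dual Update and Localization Analysis

The first lemma uses the log-determinant argument of [17].

**Lemma 4 (Regret of the test).** *Every run satisfies $Z\le\sum_k\psi(\langle y_k,g_k\rangle)+D+D\ln(1+K)$.*

*Proof.* Let $\Psi_k$ be the objective minimized by $g_k$. Put $u_k=\langle y_k,g_k\rangle$ and $W_k=\mathrm{Id}+\sum_{j\le k}y_jy_j^\top$. First-order optimality gives $\Psi_k(g)\ge\Psi_k(g_k)+\|g-g_k\|^2_{W_{k-1}}$ on $\mathcal B$. Expanding the new quadratic term and using $|\psi'(u_k)|\le2$,
$$\begin{aligned}\Psi_{k+1}(g)&\ge\Psi_k(g_k)-\psi(u_k)-\psi'(u_k)\langle y_k,g-g_k\rangle+\|g-g_k\|^2_{W_k}\\&\ge\Psi_k(g_k)-\psi(u_k)-y_k^\top W_k^{-1}y_k.\end{aligned}$$
The matrix determinant lemma gives
$$y_k^\top W_k^{-1}y_k=1-\frac{\det W_{k-1}}{\det W_k}\le\ln\frac{\det W_k}{\det W_{k-1}}.$$
Since $\Psi_1(g_1)=0$, summing yields, for every $g\in\mathcal B$,
$$\sum_k\psi(\langle y_k,g\rangle)\le\sum_k\psi(u_k)+\|g\|_2^2+\ln\det W_K.$$
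Here $\|g\|_2^2\le D$. The entries of $y_k$ lie in $[-1,1]$, so $\operatorname{tr}W_K\le|\mathcal X|(1+K)$ and $\ln\det W_K\le D\ln(1+K)$. ∎

**Lemma 5 (Localization of the variance).** *Suppose $\gamma N\le2^{-12}$, $v\ge V^*-3\varepsilon/4$ and $t\le3\Delta/4$. If $\pi$ nearly satisfies $\Sigma(v,t)$, then $\mathrm{err}^\pi(r)\le\varepsilon/16$ and $\mathrm{err}^\pi(c_i)\le\Delta/16$ for all $i$.*

*Proof.* Define the finite quantity
$$\rho=\max\Big\{0,\ \frac{V^*-V_r^\pi}\varepsilon,\ \sup_i\frac{V_{c_i}^\pi-b_i}\Delta\Big\},$$
and put $w=1/(2+2\rho)$. The mixture $w\pi+(1-w)\pi^\circ$ has reward gap at most $w\rho\varepsilon+\varepsilon/2\le\varepsilon$. Its costs exceed the budgets by at most
$$w\rho\Delta-(1-w)\Delta_\varepsilon\le(\Delta-\Delta_\varepsilon)/2\le\tau.$$
It is therefore a solution. By the law of total variance, its variances are at least $w$ times those of $\pi$. Hence
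$$\mathrm{Var}^\pi(r)\le2(1+\rho)\sigma_r^2,\qquad \mathrm{Var}^\pi(c_i)\le2(1+\rho)\sigma_c^2.$$
It follows that $\mathrm{err}^\pi(r)/\varepsilon$ and each $\mathrm{err}^\pi(c_i)/\Delta$ are at most
$$\frac{\sqrt{2(1+\rho)}}{64}+2^{-12}\le\frac{1+\rho}{32}.$$
Since $\pi$ nearly satisfies $\Sigma(v,t)$, this gives $\rho\le\frac34+\frac{1+\rho}{32}$. Thus $\rho\le1$, and the claim follows. ∎

## C Useful Lemmas

**Lemma 6 (Uniform concentration).** *Let $y_1,\dots,y_K\in\mathbb R^{\mathcal X}$ be adapted to the episodes, with $\|y_k\|_1\le2H$. With probability at least $1-\delta'$, for all $g\in\mathcal B$ and with $u_k=\langle y_k,g\rangle$,*
$$\sum_k\mathbb E_k\chi(u_k)-\iota(\delta')\le\sum_k\psi(u_k)\le\sum_k\mathbb E_ku_k+\iota(\delta').$$

*Proof.* For $|u|\le1/2$ we have $\ln(1+u)\ge\psi(u)$, $|\psi(u)|\le1$ and $\psi(u)^2\le\frac94u^2$. Hence
$$e^{\psi(u)}\le1+u,\qquad e^{-\psi(u)}\le1-\psi(u)+\psi(u)^2\le1-\chi(u).$$
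For fixed $g$, it follows that
$$\exp\sum_k\big(\psi(u_k)-\mathbb E_ku_k\big)\qquad\text{and}\qquad\exp\sum_k\big(\mathbb E_k\chi(u_k)-\psi(u_k)\big)$$
both have expectation at most one.

Take the grid in $\mathcal B$ with $K+1$ equally spaced values per coordinate. Markov's inequality and a union bound give both inequalities on this grid, with $\iota(\delta')-4$ in place of $\iota(\delta')$. Rounding $g$ to the grid changes each $u_k$ by at most $1/(2K)$. On $[-1/2,1/2]$, the functions $\psi$ and $\chi$ are 2-Lipschitz and 5-Lipschitz. So rounding changes either inequality by at most $7/2$. ∎

**Lemma 7.** *Let $Y\in[-H,H]$ have mean $t$ and variance $v$, and let $\gamma_0>0$. If $t>8\sqrt{\gamma_0v}+32H\gamma_0$, then $\mathbb E\chi(\alpha Y)>\gamma_0$ for some $\alpha\in(0,1/(8H)]$.*

*Proof.* Take $\alpha=\min\{1/(8H),t/(16v)\}$, reading $t/0$ as $\infty$. Then
$$\mathbb E\chi(\alpha Y)=\alpha t-4\alpha^2t^2-4\alpha^2v\ge\frac{\alpha t}4=\min\Big\{\frac t{32H},\frac{t^2}{64v}\Big\}>\gamma_0.\qquad∎$$

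**Lemma 8 (Certification).** *Let all thresholds $\beta$ in $\Sigma$ lie in $[0,H)$. With probability at least $1-\delta'$:*

1. *if Certify$(\pi,\Sigma)$ accepts, then $\pi$ satisfies $\Sigma$;*
2. *if $V_c^\pi+\mathrm{err}^\pi(c)\le\beta$ for every $(c,\beta)\in\Sigma$, then it accepts.*

*Proof.* Apply Lemma 6 with $y_k=\phi(\omega_k)$. The test $g=\alpha(\beta/H-c)$ lies in $\mathcal B$ and gives $u_k=\alpha(\beta-c(\omega_k))$.

If $\sum_k\psi(u_k)>\iota(\delta')$, the upper inequality gives $V_c^\pi<\beta$. This proves the first claim.

For the second claim, apply Lemma 7 to $Y=\beta-c(\omega)$ with $\gamma_0=2\iota(\delta')/K$. Its hypothesis holds because $C_0$ is large. For the resulting $\alpha$, the lower inequality gives $\sum_k\psi(u_k)>\iota(\delta')$. ∎

The next lemma is a tabular form of variance-dependent behavior cloning; compare [18].

**Lemma 9 (Cloning).** *For any policy $\pi$, with probability at least $1-\delta'$, the policy $\hat\pi=\mathrm{Clone}(\pi)$ satisfies $|V_c^{\hat\pi}-V_c^\pi|\le\mathrm{err}^{\hat\pi}(c)$ for all $c\in[0,1]^{\mathcal X}$.*

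*Proof.* Let $\pi'$ be the Markov policy with $d^{\pi'}=d^\pi$, and put $m_x=Kd^\pi(x)$. Define $\mathsf k(u,u')=u\ln(u/u')-u+u'$, so that $0\le\mathsf k(u,u')\le(u-u')^2/u'$. The chain rule for the laws of the paths gives
$$\begin{aligned}K\cdot\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P^{\hat\pi})&=\sum_x\mathsf k(m_x,n_x+1)-\sum_{h,s}\mathsf k\Big(\sum_am_{(h,s,a)},\sum_a(n_{(h,s,a)}+1)\Big)\\&\le\sum_x\frac{(m_x-n_x-1)^2}{n_x+1}.\end{aligned}$$
Put $l=\ln(8D/\delta')$. Each $n_x$ is binomial with mean $m_x$. By Bernstein's inequality, with probability at least $1-\delta'$, every $x$ satisfies $|n_x-m_x|\le\sqrt{2m_xl}+l$.

If $m_x\ge16l$, then $n_x\ge m_x/2$ and the summand is at most $9l$. Otherwise it is at most $64l^2$. So the divergence is at most $\kappa=64Dl^2/K$.

Fix $c$ and let $v=\mathrm{Var}^{\hat\pi}(c)$. For $|\alpha|\le1/H$, the Donsker–Varadhan inequality and the bound $e^u\le1+u+u^2$ on $[-1,1]$ give
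$$\alpha(V_c^{\pi'}-V_c^{\hat\pi})\le\kappa+\ln\mathbb E^{\hat\pi}e^{\alpha(c(\omega)-V_c^{\hat\pi})}\le\kappa+\alpha^2v.$$
Choose $\alpha=\pm(H+\sqrt{v/\kappa})^{-1}$. Since $V_c^{\pi'}=V_c^\pi$, we obtain
$$|V_c^\pi-V_c^{\hat\pi}|\le2\sqrt{\kappa v}+\kappa H\le\mathrm{err}^{\hat\pi}(c).\qquad∎$$

**Lemma 10 (Change of measure [19, 2]).** *Consider two MDPs that differ only in one transition distribution, $P_x$ in the first and $P'_x$ in the second. Suppose an algorithm uses finitely many episodes in expectation in the first, and let $n_x$ be its number of visits to $x$. Let $\delta\le1/4$. If an event determined by its output has probability at most $\delta$ in the first MDP and at least $1-\delta$ in the second, then, with the expectation taken in the first,*
$$\mathbb E[n_x]\;\mathrm{KL}(P_x\|P'_x)\ge\ln\frac1{2.4\delta}.$$
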